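\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,a4wide}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rema}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Zc}{\mathcal Z}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Proj}{Proj}

\begin{document}

\title[On linear spaces of orthogonally decomposable tensors]
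{On linear spaces of orthogonally decomposable tensors and the subdifferential
of convex functions of their spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At an orthogonally decomposable (odeco) tensor, the odeco subgradients of a
convex function of the spectrum generate a subset of the subdifferential. We ask
on which subspaces of tensors they generate all of it. These turn out to be the
subspaces consisting entirely of odeco tensors, and we determine their structure
in every format and every order $D\ge3$. They are assembled from spaces of rank
one tensors and from exceptional planes, which come from definite Bezoutians and
exist only for $D=3$ and $D=4$. We deduce the maximal dimension of such a
subspace and an explicit normal form in the symmetric case. In particular,
linear spaces of symmetric odeco tensors are all simultaneously diagonalizable
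if and only if $D\ge5$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}
Orthogonally decomposable tensors, or \emph{odeco} tensors, are those for which
the Singular Value Decomposition survives unchanged. They are central to the
method of moments in Statistics and Machine Learning \cite{AGHKT}, and their
equations are well understood \cite{Robeva,BDHR,Koiran,BDS}.

They also have a special place in convex analysis. For matrices, Lewis
\cite{Lewis} described every subgradient of a unitarily invariant convex
function through a simultaneous Singular Value Decomposition. Chr\'etien and Wei
\cite{CW} took up this approach for functions of the spectrum of a tensor which
ranges over a subspace $\E$, and pointed out that the subdifferential depends on
$\E$. At an odeco tensor they obtained a subset of the subdifferential, namely
the convex hull of its odeco elements. This suggests a question.

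\begin{quote}
\emph{On which subspaces $\E$ do the odeco subgradients generate the whole
subdifferential?}
\end{quote}

A short argument shows that this happens exactly when all the elements of $\E$
are odeco. We then call $\E$ an \emph{odeco space}, and the real problem is to
find these spaces. Since odeco tensors are defined by quadratic equations, this
problem includes that of deciding when a sum of two odeco tensors is odeco.

One might expect little beyond spaces of diagonal tensors. Indeed, Motzkin and
Taussky \cite{MT} proved that a complex linear space of diagonalizable matrices
is simultaneously diagonalizable. However, for distinct real numbers
$a_1,\dots,a_n$, all the cubics
\begin{equation}\label{example}
\alpha\sum_{i}y_i^3+\beta\sum_{i<j}\frac{(y_i-y_j)^3}{a_i-a_j},
\qquad \alpha,\beta\in\R,
\end{equation}
are odeco, in an orthonormal basis which moves with $\beta/\alpha$.

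Our main result, Theorem \ref{main}, describes all odeco spaces, without any
symmetry or genericity assumption. There are two kinds of building blocks:
spaces of rank one tensors, and planes which we call Bezout planes. Bezout
planes exist in every rank at least two for tensors of order $3$, in rank two
only for order $4$, and not at all for higher orders. It follows that the
largest dimension of an odeco space of rank $r$ in $(\R^n)^{\otimes D}$ is
$r+\min(r,D)(n-r)$. For symmetric tensors, the only exceptions to simultaneous
diagonalization come from a weighted form of \eqref{example} and from one plane
of binary quartics.

The closest earlier work concerns symmetric tensors of order $3$. Such a tensor
is odeco if and only if the multiplication it defines is associative
\cite{BDHR}, so that a pencil of them is a pair of compatible associative
products with a common invariant scalar product. Odesskii and Sokolov
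\cite[Example 1.3]{OS} gave an explicit family of products compatible with that
of $\C^n$. Bolsinov, Konyaev and Matveev \cite{BKM} classified pencils of
Frobenius algebras under a simple eigenvalue assumption. Moreover, the second
sum in \eqref{example} is the third differential of
$\frac12\sum_{i<j}(a_i-a_j)^2\log|a_i-a_j|$, a function familiar from the WDVV
equations; see e.g.\ \cite{FS}. We therefore do not claim the pencils
\eqref{example} as new objects. To our knowledge, the classification of odeco
spaces has not been considered before, and these works do not treat
non-symmetric odeco tensors or higher orders. From \cite{MT} we borrow the idea
of studying a pencil through its characteristic curve.

Section \ref{basics} collects the facts on odeco tensors that we use, and
Section \ref{families} constructs the building blocks. Section \ref{structure}
contains the structure theorem and its consequences. We return to
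subdifferentials in Section \ref{subdiff}.

\subsection{Notations}

\subsubsection{Convex functions}
We write $f^*$ for the conjugate of a convex function $f$, $\partial f$ for its
subdifferential and $f'(x;h)$ for its directional derivative. If $\E$ is a
subspace, $\Proj_\E$ is the orthogonal projection onto $\E$, and
$\partial_\E f(x)\subset\E$ is the subdifferential of the restriction of $f$ to
$\E$.

\subsubsection{Tensors}
Tensors belong to $\R^{n_1\times\cdots\times n_D}$, and $D\ge3$ throughout. The
mode-$d$ matricization of $\Xc$ is $\Xc_{(d)}$, its column space is
$\Col_d(\Xc)$, and its vector of singular values is $\sigma^{(d)}(\Xc)$. We
write $\Xc\times_dM$ for the mode-$d$ product with a matrix $M$, and
$\Xc\times_dv$ for the contraction of mode $d$ with a vector $v$. Two tensors
are \emph{completely orthogonal} if $\Col_d(\Xc)\perp\Col_d(\Yc)$ for every $d$.
The scalar product is extended to complex vectors \emph{bilinearly}.

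\subsubsection{Forms}
A \emph{form} is a homogeneous polynomial in $x\in\R^2$ with real coefficients,
possibly vector valued. Its roots are nonzero vectors of $\C^2$, counted up to
scaling. We set $[x,y]=\det(x,y)$.

\section{Basics on odeco tensors}\label{basics}

\subsection{Orthogonal decompositions}
A tensor is odeco if
\begin{equation}\label{odeco}
\Xc=\sum_{i=1}^r\Xc_i,\qquad
\Xc_i=\lambda_i\,u_i^{(1)}\otimes\cdots\otimes u_i^{(D)},
\end{equation}
where $r\ge0$, the weights $\lambda_i$ are positive, and
$u_1^{(d)},\dots,u_r^{(d)}$ are orthonormal for each $d$. The number $r$ is the
rank of $\Xc$ and the $\Xc_i$ are its \emph{terms}. We use two known facts.
\begin{itemize}
\item The terms are unique up to order (\cite{ZG}, \cite[Proposition 7]{BDHR}).
\item The set of odeco tensors is the zero set of a family of homogeneous
quadratic polynomials \cite[Theorem 9]{BDHR}. In particular it is closed.
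\end{itemize}
If $\Xc$ is symmetric, so are its terms. Indeed, exchanging two modes permutes
the terms and does not change their factors in a third mode, so it fixes each
term.

\subsection{Odeco spaces}
\begin{defi}
An \emph{odeco space} is a linear subspace all of whose elements are odeco. Its
\emph{rank} is the largest rank of its elements.
\end{defi}

By the second fact, every convex set of odeco tensors spans an odeco space. So
do $\Xc$ and $\Yc$ as soon as $\Xc$, $\Yc$ and $\Xc+\Yc$ are odeco.

The next lemma uses the contraction which proves uniqueness in \cite{BDHR}. For
$\theta\in\R^{n_D}$, let
$M(\Xc)=(\Xc\times_D\theta)_{(1)}(\Xc\times_D\theta)_{(1)}^t$.

\begin{lemm}\label{analytic}
Let $\E$ be an odeco space of rank $r\ge1$. There are a vector $\theta$ and an
open ball $\Omega\subset\E$ on which $M(\Xc)$ has rank $r$ and simple nonzero
eigenvalues $\eta_1,\dots,\eta_r$. If $\Pi_i$ is the spectral projection for
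$\eta_i$, the terms of $\Xc\in\Omega$ are $\Xc_i=\Xc\times_1\Pi_i$. The
$\eta_i$, $\lambda_i$ and $u_i^{(d)}$ can be chosen real analytic on $\Omega$.
\end{lemm}

\begin{proof}
Since $D\ge3$, \eqref{odeco} gives
$M(\Xc)=\sum_i\lambda_i^2\langle\theta,u_i^{(D)}\rangle^2u_i^{(1)}(u_i^{(1)})^t$.
Fix an element of rank $r$, and choose $\theta$ so that these $r$ coefficients
are nonzero and distinct. Simple eigenvalues and their spectral projections are
locally analytic, and so are the weight and suitably chosen unit factors of a
nonzero rank one tensor.
\end{proof}

\section{Two families of odeco spaces}\label{families}

\subsection{Fiber spaces}
A \emph{fiber space} is, up to a permutation of the modes, a space
\[
u^{(1)}\otimes\cdots\otimes u^{(D-1)}\otimes W,
\]
where the $u^{(d)}$ are unit vectors and $W\ne0$ is a subspace. It is an odeco
space of rank one. The mode which carries $W$ is its \emph{free mode}. For the
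other modes we set $U_d=\R u^{(d)}$.

\subsection{Definite pairs}
Let $\gamma=(P,Q)$ be a pair of scalar forms of degree $m\ge1$. Its Bezoutian
\begin{equation}\label{bez}
B(x,y)=\frac{[\gamma(x),\gamma(y)]}{[x,y]}
\end{equation}
is a symmetric polynomial, homogeneous of degree $m-1$ in each of $x$ and $y$.
We call $\gamma$ \emph{definite} if the $m\times m$ coefficient matrix of $B$ is
positive definite. Equivalently,
\begin{equation}\label{factor}
B(x,y)=\langle b(x),b(y)\rangle
\end{equation}
for a vector valued form $b$ of degree $m-1$ whose values span a space of
dimension $m$. Such a $b$ is unique up to isometry, and its coordinates in that
space are a basis of the scalar forms of degree $m-1$. In particular it has no
complex root.

The following lemma goes back to Hermite. The orthogonal bases it provides are
the finite dimensional case of those of Clark \cite{Clark}.

\begin{lemm}\label{hermite}
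Let $\gamma$ be definite. Then $P$ and $Q$ are coprime. For each
$\tau\in\R^2\setminus\{0\}$, the form $[\tau,\gamma(x)]$ has $m$ distinct real
roots $x_1,\dots,x_m$. One has $\gamma(x_i)=c_i\tau$ with $c_i\ne0$, and
$B(x_i,x_j)=0$ for $i\ne j$.
\end{lemm}

\begin{proof}
By \eqref{factor}, $B(x,\bar x)>0$ for all $x\in\C^2\setminus\{0\}$. Hence
$\gamma(x)\ne0$, since otherwise $B(x,\cdot)=0$. A root $x$ of $[\tau,\gamma]$
satisfies $[\gamma(x),\gamma(\bar x)]=0$, so $[x,\bar x]=0$ and $x$ can be taken
real. If $\gamma(x)=c\tau$, then $c[\tau,\gamma(y)]=[x,y]B(x,y)$, which shows
that the root is simple. The last assertion follows from \eqref{bez}.
\end{proof}

\subsection{Bezout planes}
Assume that
\begin{equation}\label{range}
D=3\text{ and }m\ge2,\qquad\text{or}\qquad D=4\text{ and }m=2.
\end{equation}
Let $\gamma$ be a definite pair of degree $m$. For $d<D$, let $b_d$ be a form
with values in $\R^{n_d}$ which satisfies \eqref{factor}, and let $U_d$ be the
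span of its values. Let $b_D$ be a form with values in $\R^{n_D}$ such that
\begin{equation}\label{kappa}
\langle b_D(x),b_D(y)\rangle=B(x,y)\,\kappa(x,y),
\end{equation}
where $\kappa$ is a nonzero positive semidefinite symmetric bilinear function if
$D=3$, and a positive constant if $D=4$. Any such $\kappa$ can be realized when
$n_D$ is large enough.

In both cases $b_2\otimes\cdots\otimes b_D$ has degree $2m-1$. Since $P$ and $Q$
are coprime, the $2m$ coordinates of $\gamma(x)\otimes b_1(x)\in\R^2\otimes U_1$
are a basis of the scalar forms of that degree. Hence there is a unique linear
map $\Tc:\R^2\to U_1\otimes\R^{n_2}\otimes\cdots\otimes\R^{n_D}$ such that
\begin{equation}\label{defT}
\Tc(\gamma(x))\times_1b_1(x)=b_2(x)\otimes\cdots\otimes b_D(x)
\qquad\text{for all }x.
\end{equation}

\begin{defi}
A \emph{Bezout plane} is, up to a permutation of the modes, the range of such a
map $\Tc$. The mode which carries $b_D$ is its \emph{free mode}.
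\end{defi}

\begin{prop}\label{plane}
With the notation of Lemma \ref{hermite},
\begin{equation}\label{formulaT}
\Tc(\tau)=\sum_{i=1}^m\frac{b_1(x_i)\otimes\cdots\otimes b_D(x_i)}{c_i\,B(x_i,x_i)}.
\end{equation}
The range of $\Tc$ is an odeco space of dimension $2$ and rank $m$. For generic
$\tau$, one has $\Col_d(\Tc(\tau))=U_d$ for all $d<D$.
\end{prop}

\begin{proof}
By Lemma \ref{hermite}, the vectors $b_d(x_1),\dots,b_d(x_m)$ are pairwise
orthogonal for every $d$, and they are a basis of $U_d$ for $d<D$. Expanding the
first mode of $\Tc(\tau)$ in this basis and using \eqref{defT} gives
\eqref{formulaT}. Since $\kappa(x,x)$ has at most one real root, at most one
summand vanishes, and none does for generic $\tau$. As $m\ge2$, the map $\Tc$ is
injective.
\end{proof}

When $D=3$ and $\kappa$ is positive definite, the values of $b_3$ span a space
of dimension $m+1$. Such a plane is not the image of a plane of symmetric
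tensors under isometries of the modes.

\section{The structure of odeco spaces}\label{structure}

In this section we show that all odeco spaces are built from the two families
above. We begin with pencils.

\subsection{The case of a pencil}
We use three standard facts on compact Riemann surfaces \cite{Miranda}: the
orders of a nonzero meromorphic function sum to zero; the Riemann--Hurwitz
formula; and the trace of a holomorphic differential under a nonconstant map to
the Riemann sphere is holomorphic, hence zero.

\begin{prop}\label{pencil}
Let $\E$ and $\Omega$ be as in Lemma \ref{analytic}. Let $\Xc\in\Omega$ and
$\Hc\in\E$ be linearly independent, and let $\Xc_i(t)$ be the terms of
$\Xc(t)=\Xc+t\Hc$ for small real $t$. There is a partition of $\{1,\dots,r\}$
such that, for each class $I$,
\[
\sum_{i\in I}\Xc_i(t)=\Tc_I(1,t)
\]
for a linear map $\Tc_I$ on $\R^2$. If $|I|=1$, its range is a fiber space. If
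$|I|=m\ge2$, then \eqref{range} holds and, up to a permutation of the modes,
$\Tc_I$ is a map of the form \eqref{defT}.
\end{prop}

\begin{proof}
\emph{Step 1: the characteristic curve.}
The polynomial $\eta^{r-n_1}\det(\eta-M(\Xc(t)))$ in $(t,\eta)$ is monic in
$\eta$, with simple real roots $\eta_i(t)$ for small real $t$. Its irreducible
factors over $\C$ are therefore of the form
$\chi_I=\prod_{i\in I}(\eta-\eta_i(t))$, and they have real coefficients. This
defines the partition.

Fix $I$ and let $m=|I|$. Let $C$ be the compact connected Riemann surface of
$\chi_I$, let $g$ be its genus, and let $K$ be the fraction field of
$\R[t,\eta]/(\chi_I)$. The function $t$ has degree $m$ on $C$. The tensor
\[
\xi=\Xc(t)\times_1
\frac{\operatorname{adj}(\eta-M(\Xc(t)))}{\partial_\eta\det(\eta-M(\Xc(t)))}
\]
has entries in $K$. On the $m$ sheets above small real $t$, it takes the values
$\Xc_i(t)$, $i\in I$. Thus the $2\times2$ minors of its matricizations vanish,
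and $\xi=u_1\otimes\cdots\otimes u_D$ with $u_d\in K^{n_d}$ and
$\langle u_d,u_d\rangle\ne0$. For every $d$ we have
\begin{gather}
\Xc(t)\times_du_d=\langle u_d,u_d\rangle\bigotimes_{e\ne d}u_e,\label{contract}\\
\langle u_d(p),u_d(q)\rangle=0\quad
\text{for distinct points $p,q$ of a generic fiber of $t$}.\label{orth}
\end{gather}
Indeed, these identities hold above small real $t$ by \eqref{odeco}, and they
persist under analytic continuation. From now on the first mode plays no special
role.

\medskip
\emph{Step 2: two inequalities.}
For a meromorphic vector or tensor, let $\ord_p$ be the least order of its
entries at $p\in C$. It is additive under tensor products. Set
\[
\delta_d=-\sum_p\ord_pu_d,\qquad
k_d(p)=\ord_p\langle u_d,u_d\rangle-2\ord_pu_d,
\]
so that $\sum_pk_d(p)=2\delta_d$. Let $\rho_p$ be the local degree of $t$ at
$p$. Since $\Xc$ and $\Hc$ are independent, $\ord_p\Xc(t)$ equals $-\rho_p$ at
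the poles of $t$ and $0$ elsewhere. We claim that
\begin{equation}\label{local}
k_d(p)\ge\ord_p\Xc(t)-\ord_p\xi,\qquad k_d(p)\ge\rho_p-1 .
\end{equation}
The left side of \eqref{contract} has order at least $\ord_p\Xc(t)+\ord_pu_d$,
and the right side has order $k_d(p)+\ord_pu_d+\ord_p\xi$. This gives the first
inequality.

For the second, take a local coordinate $\zeta$ in which $t-t(p)$, or $1/t$,
equals $\zeta^{\rho_p}$, and let $\tilde u=\zeta^{-\ord_pu_d}u_d$. By
\eqref{orth}, the holomorphic function
$\langle\tilde u(\zeta),\tilde u(\zeta')\rangle$ vanishes on the $\rho_p-1$ lines
$\zeta'=\varepsilon\zeta$, where $\varepsilon^{\rho_p}=1$ and $\varepsilon\ne1$.
So does each homogeneous part of its Taylor series. Hence the parts of degree
less than $\rho_p-1$ are zero, and setting $\zeta'=\zeta$ proves the claim.

Summing \eqref{local} over $p$, and using $\sum_p(\rho_p-1)=2m+2g-2$, we obtain
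\begin{equation}\label{global}
\sum_{e=1}^D\delta_e-2\delta_d\le m,\qquad \delta_d\ge m-1+g
\qquad(d=1,\dots,D).
\end{equation}
Order the modes so that $\delta_1\le\cdots\le\delta_D$. Then
$(\delta_2-\delta_1)+\delta_3+\cdots+\delta_D\le m$. Thus every $\delta_d$ is
$m-1$ or $m$, and one of the following holds:
\begin{enumerate}
\item[(A)] $D=3$, $\delta_1=\delta_2=\delta_3=m$ and $g\le1$;
\item[(B)] $\delta_1=\cdots=\delta_{D-1}=m-1$, $g=0$ and $(D-2)(m-1)\le m$.
\end{enumerate}

\medskip
\emph{Step 3: the genus is zero.}
Suppose that $g=1$. We are in case (A), and all the inequalities \eqref{global}
are equalities. Hence so are the inequalities \eqref{local}, at every $p$. It
follows that
\[
\ord_p\langle\xi,\xi\rangle=k_1(p)+k_2(p)+k_3(p)+2\ord_p\xi
=\rho_p-1+2\ord_p\Xc(t)=\ord_p(dt).
\]
The differential $dt/\langle\xi,\xi\rangle$ is therefore holomorphic, and its
trace is zero. But for small real $t$ this trace is
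$\sum_{i\in I}\lambda_i(t)^{-2}\,dt$, which is not zero. So $g=0$.

Since $C$ has real points, $K$ is a field of rational functions in one variable
over $\R$. In a homogeneous coordinate $x$ on $C$, write $t=Q(x)/P(x)$ with
coprime forms of degree $m$. Let $\gamma=(P,Q)$, with Bezoutian $B$. Each $u_d$
is proportional to a form $b_d$ of degree $\delta_d$ without complex roots. With
$\Zc(x)=P(x)\Xc+Q(x)\Hc$, identities \eqref{contract} and \eqref{orth} become
\begin{equation}\label{poly}
\Zc(x)\times_db_d(x)=\phi_d(x)\bigotimes_{e\ne d}b_e(x),\qquad
\langle b_d(x),b_d(y)\rangle=B(x,y)\,\kappa_d(x,y).
\end{equation}
Here $\phi_d\ne0$ is a polynomial, because the tensor product has no root. So is
$\kappa_d$, by Gauss's lemma: for generic $y$ the roots of $B(\cdot,y)$ are
simple and are roots of $\langle b_d(\cdot),b_d(y)\rangle$, and $B$ has no factor
depending on $y$ alone since $P,Q$ are coprime. The polynomial $\kappa_d$ is
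symmetric, of degree $\delta_d-m+1$ in each of $x$ and $y$.

\medskip
\emph{Step 4: case (A) does not occur.}
In this case the $\phi_d$ are constants and the $\kappa_d$ are bilinear. For real
$x$, \eqref{poly} gives
\[
\langle\Zc(x),b_1(x)\otimes b_2(x)\otimes b_3(x)\rangle
=\phi_d\prod_{e\ne d}\|b_e(x)\|^2 ,
\]
so $\|b_d(x)\|^2/\phi_d$ does not depend on $d$. Thus $\kappa_d=\phi_d\kappa$ for
a single symmetric bilinear $\kappa$, and $\kappa(x,x)\ne0$ for real $x\ne0$.

The linear relation between the three vectors $\gamma(x),\gamma(y),\gamma(z)$ of
$\R^2$ yields
\[
[y,z]B(y,z)\,\Zc(x)+[z,x]B(z,x)\,\Zc(y)+[x,y]B(x,y)\,\Zc(z)=0 .
\]
Take the scalar product with $b_1(x)\otimes b_2(y)\otimes b_3(z)$, apply
\eqref{poly} with $d=1,2,3$ to the three summands respectively, and divide by
$\phi_1\phi_2\phi_3B(x,y)B(y,z)B(z,x)$. We get
\[
[y,z]\,\kappa(x,y)\kappa(x,z)+[z,x]\,\kappa(x,y)\kappa(y,z)
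+[x,y]\,\kappa(x,z)\kappa(y,z)=0 .
\]
(This is a scalar equation of associative Yang--Baxter type; compare
\cite{Pol}.) Choose a basis $x,y$ of $\R^2$ with $\kappa(x,y)=0$, and let
$z=x+y$. Then $[x,y]\kappa(x,x)\kappa(y,y)=0$, a contradiction.

\medskip
\emph{Step 5: case (B).}
For $d<D$, $\kappa_d$ is a nonzero constant with the sign of $B(x,x)$. A
reflection of the coordinate $x$ reverses this sign, so we may assume that it is
positive, and rescale $b_d$ so that $\kappa_d=1$. The span $U_1$ of the values of
$b_1$ has dimension at most $m$, and it contains the orthonormal vectors
$u_i^{(1)}(\Xc(t))$, $i\in I$. These are therefore a basis of $U_1$ for every
small real $t$. Hence $\gamma$ is definite, and
$\sum_{i\in I}\Xc_i(t)=\Tc_I(1,t)$ with
\[
\Tc_I(\alpha,\beta)=(\alpha\Xc+\beta\Hc)\times_1\Proj_{U_1}.
\]
If $m=1$, then $b_1,\dots,b_{D-1}$ are constant and the range is a fiber space.
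If $m\ge2$, then $(D-2)(m-1)\le m$ is condition \eqref{range}. Replace $b_D$ by
$\phi_1b_D$. Then \eqref{poly} gives \eqref{defT} and \eqref{kappa}, with
$\kappa(x,y)=\phi_1(x)\phi_1(y)\kappa_D(x,y)$. By comparing degrees, $\kappa$ is
bilinear if $D=3$ and constant if $D=4$. Finally $\kappa\ne0$, and
$\kappa(x,x)\ge0$ by \eqref{kappa}.
\end{proof}

\subsection{The general case}

\begin{theo}\label{main}
A subspace $\E\subset\R^{n_1\times\cdots\times n_D}$ is an odeco space if and
only if there are linear maps
$\pi_1,\dots,\pi_N:\E\to\R^{n_1\times\cdots\times n_D}$ such that
\begin{enumerate}
\item[(i)] $\Xc=\pi_1(\Xc)+\cdots+\pi_N(\Xc)$ for every $\Xc\in\E$,
\item[(ii)] for every $\Xc\in\E$, the tensors $\pi_j(\Xc)$ are pairwise
completely orthogonal,
\item[(iii)] each $\pi_j(\E)$ is a fiber space or a Bezout plane.
\end{enumerate}
In particular, for $D\ge5$ the terms of $\Xc$ are linear functions of
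$\Xc\in\E$, and each of them varies in one mode only.
\end{theo}

\begin{proof}
A sum of pairwise completely orthogonal odeco tensors is odeco, so the
conditions are sufficient. Their necessity is clear if $\dim\E\le1$. Let $\E$ be
an odeco space with $\dim\E\ge2$, and take $\Omega$ from Lemma \ref{analytic}.

\medskip
\emph{Step 1: the linear maps.}
Proposition \ref{pencil} assigns to almost every $(\Xc,\Hc)\in\Omega\times\E$ a
partition and a free mode for each class. There are finitely many possibilities,
so one of them occurs on a set $G$ which is not Lebesgue null. We fix it. A real
analytic identity which holds on $G$ holds on the whole of $\Omega\times\E$.

For a class $I$ and $\Xc\in\Omega$, let $\pi_I(\Xc)=\sum_{i\in I}\Xc_i$. The
second derivative of $\pi_I$ at $\Xc$ in the direction $\Hc$ vanishes on $G$,
hence everywhere. So $\pi_I$ is affine. It is also locally homogeneous of degree
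one, and thus extends to a linear map on $\E$. Conditions (i) and (ii) are
polynomial identities in $\Xc$ which hold on $\Omega$, so they hold on $\E$.

It remains to prove (iii). Fix $I$, let $m=|I|$, and order the modes so that the
free one is $D$. A dot denotes the derivative at $\Xc$ in the direction $\Hc$.
The quantities
\[
\omega_{ij}^{(d)}=\langle\dot u_i^{(d)},u_j^{(d)}\rangle=-\omega_{ji}^{(d)}
\]
are linear in $\Hc$. For $d<D$, the span of the $u_i^{(d)}$, $i\in I$, is
constant along the pencils given by $G$. Hence, on $\Omega\times\E$,
\begin{equation}\label{moving}
\dot u_i^{(d)}=\sum_{j\in I}\omega_{ij}^{(d)}u_j^{(d)}\qquad(i\in I,\ d<D).
\end{equation}
If $m=1$, these vectors are constant and $\pi_I(\E)$ is a fiber space. Let
$m\ge2$. Then \eqref{range} holds and $\pi_I(\E)$ contains a Bezout plane. We
only have to show that $\ker\pi_I$ has codimension at most $2$.

\medskip
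\emph{Step 2: a hyperplane of directions.}
Along a pencil given by $G$, let $x_i(t)$ and $c_i(t)$ be as in Lemma
\ref{hermite} for $\tau=(1,t)$. By \eqref{formulaT}, for $d<D$ the vector
$u_i^{(d)}$ is $\pm b_d(x_i)/B(x_i,x_i)^{1/2}$. For $i\ne j$,
\[
\langle b_d(x_i(t)),b_d(x_j(0))\rangle
=B(x_i(t),x_j(0))=-\,t\,\frac{c_i(t)c_j(0)}{[x_i(t),x_j(0)]}.
\]
This has a simple zero at $t=0$ and does not depend on $d$. Thus, for $i\ne j$
in $I$, we have $\omega_{ij}^{(1)}\ne0$ on $G$, and
$(\omega_{ij}^{(d)})^2=(\omega_{ij}^{(1)})^2$ on $\Omega\times\E$ for all $d<D$.

Call $\Xc\in\Omega$ \emph{regular} if none of these $\omega_{ij}^{(1)}$ is the
zero functional of $\Hc$. This is an open condition, and it holds when
$(\Xc,\Hc)\in G$ for some $\Hc$. Fix a regular $\Xc$. Then
$\omega_{ij}^{(d)}=\pm\omega_{ij}^{(1)}$ as linear functionals, for $d<D$.

We claim that all these functionals are proportional. This is clear for $m=2$.
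Otherwise $D=3$. For distinct $i,j,k\in I$, take the scalar product of the
decomposition of $\Xc+t\Hc$ with the fixed tensor
$u_i^{(1)}\otimes u_j^{(2)}\otimes u_k^{(3)}$. The coefficient of $t^2$ gives
\[
\lambda_i\,\omega_{ij}^{(2)}\omega_{ik}^{(3)}
+\lambda_j\,\omega_{ji}^{(1)}\omega_{jk}^{(3)}
+\lambda_k\,\omega_{ki}^{(1)}\omega_{kj}^{(2)}=0 .
\]
So $\omega_{ij}^{(1)}$ divides $\omega_{ik}^{(1)}\omega_{jk}^{(1)}$ as a
polynomial in $\Hc$. Each of these three functionals is therefore proportional
to one of the other two, and so all three are proportional. As the triple is
arbitrary, the claim follows.

Let $\E_\Xc$ be their common kernel, a hyperplane of $\E$. For $\Hc\in\E_\Xc$
the derivatives \eqref{moving} vanish. Since
$\pi_I(\Hc)=\sum_{i\in I}\dot\Xc_i$, we obtain
\begin{equation}\label{hyper}
\pi_I(\E_\Xc)\subset L_\Xc\otimes\R^{n_D},\qquad
L_\Xc=\operatorname{span}\{u_i^{(1)}\otimes\cdots\otimes u_i^{(D-1)}:i\in I\}.
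\end{equation}

\medskip
\emph{Step 3: two hyperplanes.}
Take $(\Xc,\Hc)\in G$ and $\Xc'=\Xc+t\Hc$ with $t\ne0$ small. Both points are
regular. The spaces $L_\Xc$ and $L_{\Xc'}$ are spanned by the values of
$b_1\otimes\cdots\otimes b_{D-1}$ at the $x_i(0)$ and at the $x_i(t)$
respectively. These $2m$ points are pairwise non-proportional. The entries of
$b_1\otimes\cdots\otimes b_{D-1}$ span all scalar forms of degree $(D-1)(m-1)$,
so any $(D-1)(m-1)+1$ of the $2m$ values are independent.

If $D=4$ and $m=2$, this gives $L_\Xc\cap L_{\Xc'}=0$, and $\pi_I$ vanishes on
$\E_\Xc\cap\E_{\Xc'}$ by \eqref{hyper}.

If $D=3$, it gives $\dim(L_\Xc\cap L_{\Xc'})\le1$. Both spaces contain
\[
J=\sum_{i\in I}\frac{b_1(x_i)\otimes b_2(x_i)}{B(x_i,x_i)},
\]
which is the matrix of the isometry $b_2(x)\mapsto b_1(x)$ from $U_2$ to $U_1$
and so does not depend on $t$. Thus every $\Yc\in\pi_I(\E_\Xc\cap\E_{\Xc'})$ has
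the form $J\otimes w$. Now the polynomial identity
$\|\Yc_{(1)}\Yc_{(1)}^t\|_F^2=\|\Yc_{(3)}\Yc_{(3)}^t\|_F^2$ holds for odeco
tensors, hence on $\pi_I(\Omega)$, hence on $\pi_I(\E)$. For $J\otimes w$ it
reads $m\|w\|^4=m^2\|w\|^4$. So $w=0$, and again $\pi_I$ vanishes on
$\E_\Xc\cap\E_{\Xc'}$.
\end{proof}

\begin{rema}\label{hurwitz}
We call the $\pi_j(\E)$ the \emph{blocks} of $\E$. Suppose that $d$ is not the
free mode of block $j$. Then $\Col_d(\pi_j(\Xc))$ is a fixed space $U_d$ for
generic $\Xc$, and (ii) says that in mode $d$ all other blocks are supported in
$U_d^\perp$. Two blocks can thus overlap only in a common free mode. This does
happen. If $A_i^tA_j+A_j^tA_i=0$ for $i\ne j$, the tensors
$\sum_ie_i\otimes\cdots\otimes e_i\otimes A_iv$ form an odeco space as $v$
varies. These equations include the Hurwitz equations for compositions of sums
of squares \cite{Shapiro}, whose solutions we do not attempt to enumerate. The
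results below do not require it.
\end{rema}

\subsection{The maximal dimension}

\begin{theo}\label{dimension}
Let $n_1\ge\cdots\ge n_D\ge r\ge1$. The largest dimension of an odeco space of
rank $r$ in $\R^{n_1\times\cdots\times n_D}$ is
\[
r+\sum_{d=1}^{\min(r,D)}(n_d-r).
\]
\end{theo}

\begin{proof}
Every block is mapped injectively into the space of its free mode by contraction
with suitable fixed vectors in the other modes. For a fiber space this is clear.
For a Bezout plane, contract mode $1$ with $b_1(x)$, and mode $d$ with $b_d(y)$
for $1<d<D$. By \eqref{formulaT}, the images of $\Tc(\gamma(x))$ and
$\Tc(\gamma(y))$ are
\[
B(x,y)^{D-2}\,b_D(x)\qquad\text{and}\qquad B(x,y)B(y,y)^{D-3}\,b_D(y).
\]
They are independent for generic $x,y$, because $b_D$ takes $m\ge2$ nonzero
orthogonal values.

Let $\ell_j$ be this injection for block $j$, and let $d_j$ be its free mode.
Let $S$ be the set of the $d_j$, and let $r_d$ be the sum of the ranks of the
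blocks with $d_j=d$. Considering a generic element of $\E$ shows that
$\sum_{d\in S}r_d=r$, so $|S|\le\min(r,D)$. Since
$\ell_j(\pi_j(\Xc))\in\Col_{d_j}(\pi_j(\Xc))$, the sums in
\[
\Xc\longmapsto\Big(\sum_{j:\,d_j=d}\ell_j(\pi_j(\Xc))\Big)_{d\in S}
\]
are orthogonal, and this linear map is injective. By Remark \ref{hurwitz}, its
component of index $d$ is orthogonal to a fixed space of dimension $r-r_d$.
Hence
\[
\dim\E\le\sum_{d\in S}(n_d-r+r_d)=r+\sum_{d\in S}(n_d-r),
\]
which gives the upper bound.

To attain it, start from the sum of the lines
$\R\,e_i\otimes\cdots\otimes e_i$, $i\le r$. For each $i\le\min(r,D)$, let the
$i$-th factor of the $i$-th summand range over
$\operatorname{span}(e_i,e_{r+1},\dots,e_{n_i})$.
\end{proof}

\subsection{The symmetric case}
For symmetric tensors the blocks cannot overlap, and they have a closed form. We
identify a symmetric tensor $\Xc$ with the polynomial
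$\langle\Xc,y^{\otimes D}\rangle$.

\begin{theo}\label{symmetric}
A space $\E$ of symmetric tensors in $(\R^n)^{\otimes D}$ is an odeco space if
and only if $\E\subset\F_1\oplus\cdots\oplus\F_N$, where
$\F_j\subset W_j^{\otimes D}$, the subspaces $W_j\subset\R^n$ are pairwise
orthogonal, and each pair $(W,\F)=(W_j,\F_j)$ is of one of the following types.
\begin{enumerate}
\item[(a)] $\dim W=1$ and $\F=W^{\otimes D}$.
\item[(b)] $D=4$, $\dim W=2$ and, in orthonormal coordinates, $\F$ is spanned by
$y_1^4-y_2^4$ and $y_1y_2(y_1^2+y_2^2)$.
\item[(c)] $D=3$, $\dim W=m\ge2$, and $\F$ is spanned by
\[
\Ac_0=\sum_{i}\frac{v_i^{\otimes3}}{\|v_i\|^2},\qquad
\Ac_1=\sum_{i<j}\frac{(v_i-v_j)^{\otimes3}}{\|v_i\|^2\|v_j\|^2(a_i-a_j)},
\]
for an orthogonal basis $v_1,\dots,v_m$ of $W$ and distinct real numbers
$a_1,\dots,a_m$.
\end{enumerate}
\end{theo}

\begin{proof}
Let $\E$ be an odeco space and let $\F_j=\pi_j(\E)$. The terms of $\pi_j(\Xc)$
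are terms of $\Xc$, so they are symmetric. For generic $\Xc$, all the column
spaces of $\pi_j(\Xc)$ are therefore equal to one fixed space $W_j$. The $W_j$
are orthogonal by (ii). A fiber space of symmetric tensors is of type (a).

Consider a Bezout plane of symmetric tensors, and let $b=b_1$. The summands of
\eqref{formulaT} are symmetric, so every $b_d$ is pointwise proportional to $b$.
As $b$ has no complex root, the ratios are polynomials. Thus
\begin{equation}\label{symT}
\Tc(\gamma(x))\times_1b(x)=h(x)\,b(x)^{\otimes(D-1)}
\end{equation}
for a nonzero scalar form $h$ of degree $4-D$.

Let $D=4$. Then $B$ is a scalar product on $\R^2$. If $x,x'$ is any orthonormal
basis for $B$ and $z=\alpha x+\beta x'$, then \eqref{bez} gives
\[
[\gamma(x),\gamma(z)]=\alpha\beta[x,x']=-[\gamma(x'),\gamma(z)].
\]
Hence $\gamma(x')=-\gamma(x)$, and
$\Tc(\gamma(x))=h\,(b(x)^{\otimes4}-b(x')^{\otimes4})$. The plane thus contains
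$y_1^4-y_2^4$ in every orthonormal system of coordinates, and it is of type (b).
Conversely, an element of the plane (b) is the product of $y_1^2+y_2^2$ and a
traceless quadratic polynomial. A rotation turns it into a multiple of
$y_1^4-y_2^4$, so it is odeco.

Let $D=3$. Composing $\gamma$ with an element of $SL_2(\R)$, or changing the
coordinate $x$ by such an element, does not change the plane. So we may assume
that $h(s,1)=1$ for all $s$ and that $\gamma(1,0)=(1,0)$. Set $x=(s,1)$. By Lemma
\ref{hermite}, $P=\prod_i(s-a_i)$ with distinct real $a_i$. Since $\deg Q<m$,
writing $p_i=1/(s-a_i)$ we have
\[
\frac QP=\sum_i\epsilon_ip_i,\qquad
B(s,s')=P(s)P(s')\sum_i\epsilon_i\,p_i(s)p_i(s')
\]
for some real $\epsilon_i$. Such a pair is definite exactly when all $\epsilon_i$
are positive. The solutions of \eqref{factor} are then $b=Pw$, where
$w=\sum_i\epsilon_ip_iv_i$ and the $v_i$ are orthogonal with
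$\|v_i\|^2=1/\epsilon_i$. We have $\langle v_i,w\rangle=p_i$ and
$p_i-p_j=(a_i-a_j)p_ip_j$. Therefore
$\Ac_0\times_1w=\sum_i\epsilon_ip_iv_i^{\otimes2}$, and Lagrange's identity gives
\[
\Ac_1\times_1w=\sum_{i<j}\epsilon_ip_i\,\epsilon_jp_j\,(v_i-v_j)^{\otimes2}
=\frac QP\,\Ac_0\times_1w-w\otimes w .
\]
That is, $(Q\Ac_0-P\Ac_1)\times_1b=b\otimes b$. By \eqref{symT} and the
uniqueness of $\Tc$, we get $\Tc(\alpha,\beta)=\beta\Ac_0-\alpha\Ac_1$, and the
plane is of type (c). Starting from arbitrary $v_i$ and $a_i$, the same
computation shows that every plane of type (c) is a Bezout plane.

All three types are thus odeco spaces, and so are their sums over orthogonal
subspaces $W_j$.
\end{proof}

\begin{coro}\label{MTtensor}
Let $n\ge2$.
\begin{enumerate}
\item An odeco space of symmetric tensors in $(\R^n)^{\otimes D}$ has dimension
at most $n$.
\item Every such space is diagonal in some orthonormal basis if and only if
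$D\ge5$.
\item For $D\ge5$, the sum of two symmetric odeco tensors is odeco if and only if
they are diagonal in a common orthonormal basis.
\end{enumerate}
\end{coro}

\begin{proof}
In Theorem \ref{symmetric} we have $\dim\F_j\le\dim W_j$, and only type (a)
exists for $D\ge5$. By \eqref{formulaT}, the terms of the elements of a Bezout
plane take infinitely many directions. By uniqueness of the terms, types (b) and
(c) are not diagonal in any orthonormal basis. For the last assertion, apply the
second one to the span of the two tensors.
\end{proof}

Note that every symmetric odeco tensor of order $3$ can be written as $\Ac_0$.
As soon as its rank is at least two, it lies on a Bezout plane.

\section{The subdifferential of functions of the spectrum on a subspace}
\label{subdiff}

In this section $n_1=\cdots=n_D=n$. As in \cite{CW}, the spectrum and the
nuclear norm are
\[
\sigma(\Xc)=\frac1{\sqrt D}\big(\sigma^{(1)}(\Xc),\dots,\sigma^{(D)}(\Xc)\big),
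\qquad
\|\Xc\|_*=\frac1D\sum_{d=1}^D\|\sigma^{(d)}(\Xc)\|_1 .
\]
Von Neumann's inequality for the matricizations gives
$\langle\Xc,\Yc\rangle\le\langle\sigma(\Xc),\sigma(\Yc)\rangle$; see \cite{CWvN}.

\subsection{Subspaces on which odeco subgradients suffice}
Let $f:(\R^n)^D\to\R$ be convex, invariant under permutations of its $D$
arguments, and invariant under signed permutations of the entries of each
argument. We then call $F=f\circ\sigma$ \emph{admissible}. The nuclear norm and
the Schatten norms of \cite{CW} are admissible.

An admissible $F$ is convex. Indeed, it is the supremum of
$\langle s,\sigma(\cdot)\rangle-f^*(s)$ over those $s=(s_1,\dots,s_D)$ for which
every $s_d$ is nonnegative and nonincreasing, and for such $s$ the function
$\langle s,\sigma(\cdot)\rangle$ is a nonnegative combination of Ky Fan norms.

Let $\partial^oF(\Xc)$ be the compact set of odeco elements of
$\partial F(\Xc)$. For every subspace $\E$ and every $\Xc\in\E$,
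\begin{equation}\label{inclusion}
\Proj_\E\big(\conv\partial^oF(\Xc)\big)\subset\partial_\E F(\Xc).
\end{equation}

\begin{theo}\label{answer}
For a subspace $\E\subset(\R^n)^{\otimes D}$, the following are equivalent:
\begin{enumerate}
\item equality holds in \eqref{inclusion} for every admissible $F$ and every
$\Xc\in\E$;
\item equality holds in \eqref{inclusion} for the nuclear norm at $\Xc=0$;
\item $\E$ is an odeco space, that is, one of the spaces of Theorem \ref{main}.
\end{enumerate}
\end{theo}

\begin{proof}
Clearly (1) implies (2). Assume (2) and let $\Xc\in\E$. Comparing support
functions, we find an odeco subgradient $\Yc$ of the nuclear norm at $0$ with
$\langle\Xc,\Yc\rangle=\|\Xc\|_*$. Its weights are at most $1$, because unit rank
one tensors have nuclear norm $1$. After orthogonal changes of basis, we may
assume that $\Yc$ is diagonal and that the diagonal entries of $\Xc$ are
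nonnegative. With $\Ic=\sum_{i=1}^ne_i^{\otimes D}$, we get
\[
\|\Xc\|_*\le\langle\Xc,\Ic\rangle\le\|\sigma^{(d)}(\Xc)\|_1\qquad(d=1,\dots,D),
\]
since $\Ic_{(d)}$ has orthonormal rows. Averaging over $d$ shows that these are
equalities. If $\Xc_{(d)}=\sum_ks_kp_kq_k^t$ is a Singular Value Decomposition
with $s_k>0$, this forces $p_k^t\Ic_{(d)}q_k=1$, hence $q_k=\Ic_{(d)}^tp_k$. So
in each nonzero entry of $\Xc$, all the indices other than the $d$-th are equal.
This holds for every $d$ and $D\ge3$, so $\Xc$ is diagonal. Thus (3) holds.

Assume (3). We first check, following \cite{Lewis,CW}, that
$\partial^oF(\Zc)\ne\emptyset$ for every odeco tensor
$\Zc=\diag(s)\times_1U^{(1)}\cdots\times_DU^{(D)}$, where the $U^{(d)}$ are
orthogonal and $s=\sigma^{(1)}(\Zc)$. By averaging over permutations of the
arguments, $\partial f(\sigma(\Zc))$ contains an element
$D^{-1/2}(y,\dots,y)$. Let $\Yc=\diag(y)\times_1U^{(1)}\cdots\times_DU^{(D)}$. The
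invariance of $f^*$ gives $f^*(\sigma(\Yc))=\langle\Yc,\Zc\rangle-F(\Zc)$. Hence,
for every $\Zc'$,
\[
\langle\Yc,\Zc'\rangle\le\langle\sigma(\Yc),\sigma(\Zc')\rangle
\le F(\Zc')+\langle\Yc,\Zc\rangle-F(\Zc),
\]
which means that $\Yc\in\partial^oF(\Zc)$.

Now let $\Xc,\Hc\in\E$. For $t>0$ the tensor $\Xc+t\Hc$ is odeco, so we can choose
$\Yc_t\in\partial^oF(\Xc+t\Hc)$. Then
\[
\langle\Yc_t,\Hc\rangle\ge\frac{F(\Xc+t\Hc)-F(\Xc)}t\ge F'(\Xc;\Hc).
\]
The $\Yc_t$ stay bounded as $t\to0$. A limit point $\Yc$ belongs to
$\partial^oF(\Xc)$ and satisfies $\langle\Yc,\Hc\rangle\ge F'(\Xc;\Hc)$. The two
compact convex sets in \eqref{inclusion} thus have the same support function,
and (1) follows.
\end{proof}

\subsection{Remark on the space of all symmetric tensors}
For $n\ge2$, this space does not satisfy the conditions of Theorem \ref{answer},
by Corollary \ref{MTtensor}. We also note that the formula
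$(f\circ\sigma)^*=f^*\circ\sigma$, stated for all symmetric tensors in
\cite[Section 4.2]{CW} and not used here, needs a further hypothesis. Consider
\[
\Wc=e_1\otimes e_1\otimes e_2+e_1\otimes e_2\otimes e_1+e_2\otimes e_1\otimes e_1,
\]
for which $\Wc_{(d)}\Wc_{(d)}^t=\diag(2,1)$. For the nuclear norm, the formula
would say that $\Wc$ has dual norm $\sqrt2$. Some $\Yc\ne0$ would then satisfy
$\langle\Wc,\Yc\rangle=\sqrt2\,\|\Yc\|_*$. This forces $\Col_d(\Yc)=\R e_1$ for
$d=1,2,3$, and hence $\langle\Wc,\Yc\rangle=0$, a contradiction.

\section{Conclusion and perspectives}

We have shown that odeco subgradients give the whole subdifferential on a
subspace exactly when it consists of odeco tensors, and that such a subspace is
assembled from fiber spaces and Bezout planes. This yields the maximal dimension
in every format and rank, and an explicit list in the symmetric case. The main
ingredient is the pair of degree inequalities \eqref{global} on the
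characteristic curve of a pencil.

Curves of genus one satisfy these inequalities, and were excluded by the
positivity of the scalar product. It would be interesting to determine the
pencils to which they lead for indefinite or complex bilinear scalar products.
The unitarily decomposable and alternating tensors of \cite{BDHR} are not
covered by our results either.

\end{document}
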